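# An Integral Test for Scalable Connectivity Preservation in Integrator Networks with Bounded Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when bounded actuation can keep the links of a large network of disturbed agents with imperfect sensors. The agents are chains of $m$ integrators that start from rest, with input bound $a$ and disturbance bound $\rho\in(0,a)$. They measure only relative positions, with worst-case error $\omega(d)$ across $d$ hops, where $\omega(d)$ is nondecreasing and $\omega(d)/d$ is nonincreasing. The results are:

1. With undelayed data, on every connected graph of sufficiently large diameter $D$, the initial margin needed to keep all links has order $\big(\sum_{1\le 2^k\le D}(\omega(2^k)/2^k)^{1/m}\big)^m$. The constants depend only on $m$, the dimension and $a/\rho$. A margin of this order also yields practical consensus.
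2. Consequently, one margin serves networks of all sizes if and only if $\int_1^\infty(\omega(s)/s)^{1/m}\,ds/s<\infty$.
3. If only links are sensed, with error $\kappa$, the margin has order $\kappa\log^m D$. For $m\ge2$, a distributed controller with a common clock tolerates per-hop delays $\tau$ at an additional cost of order $\rho\tau^mD^{m-1}$.
4. For $m\ge2$, sensing new neighbours does not lower the order of the margin of a chain, provided the communication radius exceeds the margin by a factor of order $\log D$.

## I. Introduction

A multi-agent system (MAS) with a limited communication radius must keep its links while it moves toward consensus. Gradient-based controllers do so for first-order [1] and second-order [2] agents. Yang, Constantinescu and Shi [3] asked what bounded actuation changes. They found that saturation is harmless for kinematic agents, but that large initial velocities can break a second-order network. For Euler-Lagrange agents at rest, their proxy-based controller works for any network size and any positive margin between the initial link lengths and the radius. Conditions for moving initial states appear in [4], [5], and bounded additional inputs are treated in [6]. The measurements in [3] are exact and the uncertainty is parametric. This paper shows that disturbances and sensor errors create a second conflict between bounded actuation and connectivity, which starting from rest does not remove.

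The closest earlier results concern clock synchronization, where a clock is a scalar kinematic agent. Fan and Lynch [7] discovered that the disagreement between neighbours must grow with the diameter $D$. Lenzen, Locher and Wattenhofer [8] proved that its optimal order is $\log D$. Nonuniform and slowly varying errors are treated in [9] and [10]. The first-order case below, with sensors on links only, is essentially this known result. Those works do not cover agents with inertia.

For such agents, the nearest results concern string stability. Limitations of linear controllers are well known [11]. Farnam and Sarlette [12] proved that homogeneous sampled controllers, including nonlinear ones, incur spacing errors proportional to the length of the chain. Their obstruction is the finite speed of information. The main obstruction found here applies even to centralized controllers without delay.

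The contributions, for integrator chains starting from rest, are as follows.

- First, the paper finds the required margin up to constant factors, for every agent order, every error profile of Definition 1 and every graph of large diameter. This yields a necessary and sufficient condition on the sensors for size-independent connectivity preservation.
- Second, it introduces a lower-bound method for $m\ge2$. Hidden disturbances follow a random walk whose generator is an $m$-th root of the difference operator along a path.
- Third, it extends that bound to chains whose agents sense every other agent, with better accuracy at shorter distance, under a condition on the radius.
- Fourth, it gives a matching controller, which has a distributed, delay-tolerant form when only links are sensed.

## II. Connectivity Preservation

Consider agents with positions $q_i\in\mathbb R^n$ and dynamics

$$q_i^{(m)}=u_i+w_i,\qquad \|u_i\|_\infty\le a,\qquad \|w_i\|_\infty\le\rho,\tag{1}$$

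where $m\ge1$ and $0<\rho<a$. Kinematic agents have $m=1$ and point masses have $m=2$. For any quantity $f$ indexed by agents, write $f_{ij}=f_i-f_j$. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The initial graph $\mathcal G$ is finite, undirected and connected, with hop distance $d_{ij}$ and diameter $D\ge1$. All derivatives of $q_i$ of orders $1,\dots,m-1$ vanish at $t=0$. Every link obeys $\|q_{ij}(0)\|\le r-\epsilon$, where $r$ is the communication radius and $\epsilon\in(0,r]$ is the *margin*.

**Definition 1.** An *error profile* is a nondecreasing function $\omega:[1,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing. Set $\omega(s)=\omega(1)$ for $0\le s<1$.

For $L\ge1$ and $s\ge0$, every profile satisfies

$$\omega(L)\min\{1,s/L\}\le\omega(s)\le\omega(L)\max\{1,s/L\}.\tag{2}$$

**Assumption 2.** For each pair $i\ne j$, the available reading is $z_{ij}=q_{ij}+\eta_{ij}$, with an arbitrary error $\|\eta_{ij}(t)\|_\infty\le\omega(d_{ij})$.

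Sensing only the links, with error $\kappa$, is equivalent to $\omega(s)=\kappa s$, because link readings can be summed along shortest paths.

A *scenario* is a measurable choice of $w$ and $\eta$ within their bounds. A *controller* is a deterministic causal rule from readings to inputs. Its closed loop must have a unique solution in each scenario, depending measurably on the scenario. It may be centralized and may know $\mathcal G$ and all parameters. Data are undelayed except in Section IV-D.

**Problem 1.** Find a controller that keeps $\|q_{ij}(t)\|<r$ on every link of $\mathcal G$, for all $t\ge0$, all scenarios and all initial states in Assumption 1.

Define

$$K=\lfloor\log_2D\rfloor,\qquad \sigma_k=\Big(\frac{\omega(2^k)}{2^k}\Big)^{1/m},\qquad \Gamma(D)=\Big(\sum_{k=0}^K\sigma_k\Big)^m.$$

Note that $\sigma_{k+1}\le\sigma_k\le2\sigma_{k+1}$.

**Theorem 1.** There are positive constants $c_0,C_0,D_0$, depending only on $m$, $n$ and $a/\rho$, such that the following hold under Assumptions 1 and 2.

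(i) If $\epsilon>C_0\Gamma(D)$, Problem 1 is solvable. The controller guarantees on every link

$$\|q_{ij}(t)\|\le\chi(t)\|q_{ij}(0)\|+C_0\Gamma(D),\tag{3}$$

where $\chi(t)\in[0,1]$ vanishes after a finite time.

(ii) If $D\ge D_0$ and $\epsilon<c_0\Gamma(D)$, Problem 1 is not solvable.

*Practical consensus* means the bound (3). Taking $\epsilon=r$ in (ii) shows that its last term has optimal order, even for a MAS that starts in exact consensus.

**Corollary 1.** Fix $m,n,a,\rho,r,\epsilon$ and a profile $\omega$. There is $\zeta>0$ such that Problem 1 with profile $\zeta\omega$ is solvable on every connected graph if and only if

$$\int_1^\infty\Big(\frac{\omega(s)}s\Big)^{1/m}\frac{ds}s<\infty.\tag{4}$$

*Proof.* By monotonicity, (4) is equivalent to $\sum_k\sigma_k<\infty$. Replacing $\omega$ by $\zeta\omega$ multiplies $\Gamma$ by $\zeta$. Apply Theorem 1. ∎

Below, $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences.

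The lower bounds on the margin use one initial state. Label the agents on a shortest path of length $D$ by $0,\dots,D$. Put $h(i)=d_{0i}$ and

$$q_i(0)=\big((r-\epsilon)h(i),0,\dots,0\big)^{\mathsf T}.\tag{5}$$

Disturbances and sensor errors act only on the first coordinate. If the links are kept, the displacements $X_j$ of the path agents in that coordinate obey

$$X_{j+1}-X_j\le\epsilon.\tag{6}$$

## III. Kinematic Networks

This section proves Theorem 1 for $m=1$. The controller is written for general $m$ because Section IV uses it as an inner loop.

### A. Proxy Control

Treat each coordinate separately, and let $x$ collect one coordinate of all agents. Fix an agent $o$ and put $\alpha=a-\rho$.

Let $\hat x(t)$ be the least-norm vector with $\hat x_o=0$ and $|\hat x_{ij}-z_{ij}|\le\omega(d_{ij})$ for all pairs. It exists because $x-x_o\mathbf 1$ satisfies these constraints. Its error obeys $|(\hat x-x)_{ij}|\le2\omega(d_{ij})$.

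Choose a smooth $\chi$ that equals $1$ near $t=0$ and decreases to $0$ in finite time, so slowly that $|\chi^{(m)}|\,(rD+2\omega(D))\le\alpha/2$. As in [3], give each agent a virtual proxy. The proxies $y$ and inputs $u$ are

$$y=x-x(0)+(1-\chi)\hat x(0)+\psi,\qquad u=v+\chi^{(m)}\hat x(0)-\psi^{(m)}.\tag{7}$$

The designed signals will obey $|v_i|\le\rho$ and $|\psi_i^{(m)}|\le\alpha/2$, with $\psi=0$ near $t=0$. Hence $|u_i|\le a$ and $y^{(m)}=v+w$. On each link,

$$|x_{ij}-\chi x_{ij}(0)|\le2\omega(1)+|(y-\psi)_{ij}|.\tag{8}$$

Replacing $x-x(0)$ by $\hat x-\hat x(0)$ in (7) gives a known signal $\hat y$ with $|(\hat y-y)_{ij}|\le4\omega(d_{ij})$. Extend $y$ and $\hat y$ by zero to $t<0$.

Put $V=y^{(m-1)}$ and

$$\theta_k=\Big(\frac{\omega(2^k)}\rho\Big)^{1/m},\qquad e_k=2^{m+3}\rho\theta_k,\qquad \nu(d)=3\sum_{k=0}^Ke_k\min\{1,d/2^k\}.$$

Each summand of $\nu$ is subadditive, so

$$\nu(d)+\nu(d')\ge\nu(d+d')+3e_k\qquad\text{if }d,d'\ge2^k,\ k\le K.\tag{9}$$

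A pair has *level* $k$ if $2^k\le d_{ij}<2^{k+1}$. On each interval $(l\theta_0,(l+1)\theta_0]$, $l=0,1,\dots$, let $\hat V_{ij}$ be the backward difference quotient of $\hat y_{ij}$ of order $m-1$, with step $\theta_k$ and last sample at $l\theta_0-\theta_k$.

The same quotient of $y_{ij}$ is a value of $V_{ij}$ at most $(m+1)\theta_k$ old. Also, $|\dot V_{ij}|\le4\rho$ and $\omega(d_{ij})\le2\rho\theta_k^m$. Therefore, throughout the interval,

$$|\hat V_{ij}-V_{ij}(t)|\le\big(4(m+1)+2^{m+2}\big)\rho\theta_k\le e_k.$$

Say that $j$ *alarms* $i$ if $|\hat V_{ij}|\ge\nu(d_{ij})-e_k$, where $k$ is the level of the pair. Agent $i$ selects an alarming agent $j$ at the smallest hop distance and applies $v_i=-\rho\,\mathrm{sign}\,\hat V_{ij}$. Without an alarm, $v_i=0$.

**Lemma 1.** For all pairs and all times, $|V_{ij}|\le\nu(d_{ij})$.

*Proof.* Suppose that $t^*>0$ is the first time at which some pair has $V_{ij}=\nu(d_{ij})$. Then $j$ alarms $i$ on the sampling interval containing $t^*$. Thus $i$ selects some $j'$ with $d_{ij'}\le d_{ij}$. Let $k$ be the level of $(i,j')$.

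If $\hat V_{ij'}<0$, then at $t^*$, by (9),

$$V_{j'j}=V_{j'i}+V_{ij}\ge\nu(d_{ij'})-2e_k+\nu(d_{ij})>\nu(d_{j'j}).$$

This contradicts the choice of $t^*$. Hence $v_i=-\rho$, and symmetrically $v_j=\rho$. But then $V_{ij}$ is nonincreasing just before $t^*$, again a contradiction. ∎

For $m=1$, take $\psi=0$. Since $V=y$, the right side of (8) is at most $2\omega(1)+\nu(1)\le50\,\Gamma(D)$. This proves Theorem 1(i) with $C_0=50\sqrt n$.

### B. Necessity of the Margin

The following argument adapts the nested-interval method of [7], [8]. Let $m=1$, choose $M=2^l\ge4a/\rho$ with $l$ an integer, and suppose $D\ge M$. Start at (5) with a block of $M^J$ path links, where $J=\lfloor K/l\rfloor$. The mean of $X_{j+1}-X_j$ over this block is initially zero.

Suppose a scenario has produced mean $\bar s$ on a block of $ML$ links. Continue without disturbance or sensor error for time $T=\omega(L)/\rho$. The mean falls by at most $2aT/(ML)\le\omega(L)/(2L)$. Hence some sub-block $[b,b+L]$ ends with mean at least $\bar s-\omega(L)/(2L)$.

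Now replay this last period with

$$w_i=\rho\min\{1,(h(i)-b)_+/L\}.$$

By (2), sensor errors can cancel the resulting relative displacements. The inputs are then unchanged, and the mean on the sub-block gains $\omega(L)/L$.

Iterating down to one link and using (6) gives

$$\epsilon\ge\frac12\sum_{j=0}^{J-1}\sigma_{lj}\ge\frac{\Gamma(D)}{4l}.$$

This proves Theorem 1(ii) for $m=1$.

## IV. Second- and Higher-Order Networks

Throughout this section, $m\ge2$.

### A. The Conflict Between Actuation Bounds and Network Size

**Proposition 1.** There are $\delta_0\in(0,1)$ and $C$, depending only on $m$, with the following property. If a controller keeps all links from the state (5), then for every $\Delta\in[1,D]$,

$$\sum_{k\ge0:\ 2^{k+2}\le\Delta}\min\{\sigma_k,\sigma_*\}\le C\,\frac a\rho\,\sigma_*,\qquad \sigma_*=\delta_0\Big(\frac{\epsilon\rho}a\Big)^{1/m}.\tag{10}$$

*Proof.* Replacing $\omega(s)$, $s\ge1$, by the smaller profile $\min\{\omega(s),\sigma_*^ms\}$ only removes scenarios. So assume $\omega(1)\le\sigma_*^m$.

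*Step 1: hidden disturbances.* Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\phi(0)=1$ and $|\phi'|\le5$. On $[-1,0]$, let

$$\Theta(s)=\frac{s^{m-1}(1+s)^m}{(m-1)!}.$$

Its derivatives of orders $0,\dots,m-1$ vanish at both endpoints, except that $\Theta^{(m-1)}(0)=1$.

Consider a pointer $p(t)$ that starts at $0$ and makes forward jumps of integer length. For a jump of length $\ell$ at time $t$, let $b=p(t)$ be its landing point. Let $L$ be the largest power of two not exceeding $\ell$, and put $T=(\omega(L)/\rho)^{1/m}$. Call the jump *marked* if

$$t\ge T,\qquad b\le D,\qquad\text{no jump of length}\ge L\text{ occurs in }[t-T,t).\tag{11}$$

Its *box* is $\{i:|h(i)-b|<L/2\}\times[t-T,t]$. Boxes of marked jumps are disjoint. Indeed, an earlier jump either precedes $t-T$, or has length less than $L$ and lands at or before $b-L$.

A marked jump carries the displacement

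$$\xi_i(t')=-\beta\,\omega(L)\,\Theta\Big(\frac{t'-t}T\Big)\phi_i,\qquad \phi_i=\phi\Big(\frac{h(i)-b}L\Big),\tag{12}$$

for $t'\in[t-T,t]$, and zero at other times. Choose $\beta\le1/20$, depending only on $m$, so that $|\xi_i^{(m)}|\le\rho$ on $(t-T,t)$.

Build a scenario from any finite sequence of jumps, beginning with $w=\eta=0$. For each marked jump in turn, add $\xi_i^{(m)}$ to $w_i$ on $(t-T,t)$ and subtract $\xi_{ij}$ from $\eta_{ij}$. Disjointness gives $|w_i|\le\rho$. At most two boxes affect a given pair at any time, so (2) gives $|\eta_{ij}|\le10\beta\omega(d_{ij})$. The scenario is therefore admissible.

Adding a marked jump changes no reading before $t$, and hence no input before $t$. Its only effect on the state at time $t$ is a *kick*: the $(m-1)$-th derivative of agent $i$ decreases by $\beta\rho T\phi_i$.

Let $\tilde x(t)$ be the first coordinates at time $t$ in the scenario built from the jumps up to $t$. Between jumps, $\tilde x^{(m)}=u$. At a marked jump, $\tilde x^{(m-1)}$ receives the kick and the lower derivatives remain continuous.

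Put $X_j=\tilde x_j-\tilde x_j(0)$ for $0\le j\le D$. Extend $X$ and $u$ to all $j\in\mathbb Z$ by their values at the two ends. Each of these states occurs in an admissible scenario, so

$$g_j:=\epsilon-(X_{j+1}-X_j)\ge0,\qquad |X_j^{(l)}(t)|\le2at^{m-l}\quad(0\le l<m).\tag{13}$$

*Step 2: a random pointer.* For $0<\vartheta<1$, expand

$$1-(1-z)^\vartheta=\sum_{\ell\ge1}\pi^\vartheta_\ell z^\ell,\qquad \pi_\ell^\vartheta=\frac\vartheta\ell\prod_{l=1}^{\ell-1}\Big(1-\frac\vartheta l\Big).$$

The coefficients form the Sibuya probability distribution [13] and are comparable to $\ell^{-1-\vartheta}$. Thus, for $\vartheta\in\{1/m,\dots,(m-1)/m\}$,

$$\sum_{\ell\ge L}\pi^\vartheta_\ell\le CL^{-\vartheta},\qquad \sum_\ell\pi_\ell^\vartheta\min\{\ell,\Delta\}\le C\Delta^{1-\vartheta}.\tag{14}$$

Let the pointer jump at Poisson rate $\lambda=(a/\epsilon)^{1/m}$, with independent lengths of law $\pi^{1/m}$. Write $(Sf)_j=f_{j+1}$. On bounded sequences, the generator of the pointer is $-\mathcal D$, where

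$$\mathcal D=\lambda(I-S)^{1/m},\qquad \mathcal D^l=\lambda^l(I-S)^{l/m}.$$

These identities hold because the power series converge absolutely.

Let $\mathsf t$ be an independent exponential time of rate $\gamma=B\lambda\Delta^{-1/m}$. The constant $B\ge1$ will depend only on $m$. For a sequence-valued process $Y$, define

$$\langle Y\rangle_j=\mathbb E\,Y_{p(\mathsf t)+j}(\mathsf t).$$

Suppose $Y$ is adapted to the jumps, absolutely continuous and initially zero, and that $Y$ and $\dot Y$ grow at most polynomially, uniformly in $j$. The compensation formula for Poisson jumps gives

$$\frac d{dt}\mathbb E\,Y_{p(t)+j}(t)=\mathbb E\,(\dot Y-\mathcal DY)_{p(t)+j}(t).$$

Integrating against $\gamma e^{-\gamma t}$ yields $\langle\dot Y\rangle=(\gamma+\mathcal D)\langle Y\rangle$.

Apply this to $X,\dots,X^{(m-2)}$. The same computation for $X^{(m-1)}$ includes the kicks, and gives

$$(\gamma+\mathcal D)^m\langle X\rangle+\mathcal K=\langle u\rangle\le a.\tag{15}$$

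Here $\mathcal K_j\ge0$ is the mean rate of decrease due to kicks at offset $j$ from the landing point. Since $\phi_b=1$,

$$\mathcal K_0=\beta\rho\lambda\sum_\ell\pi_\ell^{1/m}\,T(\ell)\,P_\ell,\tag{16}$$

where $P_\ell$ is the probability that a jump of length $\ell$ at time $\mathsf t$ would be marked.

Now expand the power in (15). By (13), $\gamma^m|\langle X\rangle_j|\le2\,m!\,a$, and

$$\langle X\rangle_j-\langle X\rangle_{j+\ell}\ge-C\epsilon\min\{\ell,\Delta\}.$$

For $0<l<m$, (14) therefore gives

$$\gamma^{m-l}\big(\mathcal D^l\langle X\rangle\big)_j\ge-C\gamma^{m-l}\lambda^l\epsilon\,\Delta^{1-l/m}=-CB^{m-l}a.$$

The last term of the expansion involves a single link:

$$\big(\mathcal D^m\langle X\rangle\big)_j=\frac a\epsilon\big(\langle g\rangle_j-\epsilon\big).$$

Consequently, with $C_1$ depending only on $m$ and $B$,

$$\frac a\epsilon\langle g\rangle_j+\mathcal K_j\le C_1a\qquad\text{for all }j\in\mathbb Z.\tag{17}$$

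*Step 3: most jumps are marked.* Let $\ell\le\Delta/2$. The bound on $\omega(1)$ gives $\lambda T\le\delta_0L^{1/m}$. Consider the three conditions in (11) at time $\mathsf t$.

- The first fails with probability at most $\gamma T\le B\delta_0$.
- By (14), $\mathbb E\min\{p(\mathsf t),\Delta\}\le C(\lambda/\gamma)\Delta^{1-1/m}=C\Delta/B$. The second condition holds if $p(\mathsf t)\le\Delta/2$, so it fails with probability at most $C/B$.
- The third fails with probability at most $C\lambda TL^{-1/m}\le C\delta_0$.

Choose $B$ large and then $\delta_0$ small, so that $P_\ell\ge3/4$. Grouping (16) into dyadic ranges and using (17) gives

$$c\,\rho^{1-1/m}\lambda\sum_{2^{k+2}\le\Delta}\sigma_k\le\mathcal K_0\le C_1a.$$

This is (10). ∎

*Proof of Theorem 1(ii).* Suppose Problem 1 is solvable, and take $\Delta=D$. Let $k_0=\lceil Ca/\rho\rceil$, with $C$ from (10), and put $D_0=2^{k_0+2}$.

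For $D\ge D_0$, the sum in (10) contains the terms $k=0,\dots,k_0$. This forces $\sigma_{k_0}<\sigma_*$. Hence $\sigma_k\le2^{k_0}\min\{\sigma_k,\sigma_*\}$ for every $k$, and

$$\Gamma(D)^{1/m}\le3\sum_{k=0}^{K-2}\sigma_k\le3\cdot2^{k_0}k_0\,\sigma_*.$$

Since $\sigma_*^m\le\epsilon$, the claim follows. ∎

**Remark 1.** For $m=2$, every length scale feeds unobserved velocity to the agent at the pointer. One bounded actuator must answer all scales together. With $\omega(s)=\kappa s$, the demand has order $\lambda\sqrt{\rho\kappa}\log D$, while the actuator and the margin supply order $a+\lambda^2\epsilon$. This comparison produces the squared logarithm.

### B. Dynamic Graphs

As noted in [3], agents can acquire new neighbours as they approach each other. They might use these neighbours to improve their measurements. The following assumption allows this.

**Assumption 2′.** All pairs are measured, with $\|\eta_{ij}(t)\|_\infty\le\omega(\|q_{ij}(t)\|/r)$.

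The readings remain the only information. In particular, the instant at which a pair enters range is not available as an exact distance measurement.

**Theorem 2.** Let $m\ge2$ and replace Assumption 2 by Assumption 2′. Then Theorem 1(i) remains true. Moreover, there is $C_*$, depending only on $m$, such that (10) holds whenever $\mathcal G$ is a path, a controller keeps its links from (5), $1\le\Delta\le D$, and

$$r\ge C_*\,\epsilon\log_2(2\Delta).\tag{18}$$

In particular, Problem 1 is not solvable on a path if some $\Delta\in[D_0,D]$ satisfies (18) and $\epsilon<c_0\Gamma(\Delta)$.

*Proof.* Until a link breaks, $\|q_{ij}\|\le rd_{ij}$, so Assumption 2 holds. By (3), there is no first break. This proves the first claim.

For the lower bound, attach the hidden displacement to positions instead of labels. In (12), use

$$\phi_i(t')=\phi\Big(\frac{\tilde x_i(t')-\tilde x_b(t')}{rL}\Big).$$

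Mark a jump only if (11) holds and, on its time interval,

$$\phi_i\equiv0\ \text{ for }|i-b|\ge L/2,\qquad |\xi_i^{(m)}|\le\rho\ \text{ a.e. for all }i.\tag{19}$$

These conditions depend only on the past and on the jump itself. The boxes remain disjoint. In particular, agents in a box receive no kick during $[t-T,t)$, so $\xi_i^{(m-1)}$ is absolutely continuous there.

The true first coordinates are $\tilde x+\sum\xi$, summed over marked jumps. With $s=|\tilde x_{ij}|/r$, (2) gives $|\eta_{ij}|\le10\beta\omega(s)\le\omega(s)/2$. This is admissible if $s<1$. If $s\ge1$, then $\omega(s)\le rs$, so the true distance is at least $rs/2$. The error is again admissible, because $\omega(s)/2\le\omega(s/2)$.

The kicks are $\beta\rho T\phi_i(t)\ge0$, with $\phi_b=1$. Thus Step 2, including (17), is unchanged. It remains to show that (19) lowers $P_\ell$ by at most $1/4$.

Put $b=p(\mathsf t)+\ell$ and $t_l=\mathsf t-lT/m$ for $0\le l<m$. Pointer increments are independent of the past, so (17) implies

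$$\mathbb E\big[\mathbf 1_{\mathsf t\ge T}\,g_{b+j}(t_l)\big]\le\sup_{j'}\langle g\rangle_{j'}\le C_1\epsilon.$$

Fix a small $\delta_1>0$. On $\{\mathsf t\ge T\}$, consider the conditions

$$4a\,\mathsf t^m\le\delta_1r\Delta,\qquad \sum_{-R\le j<R}g_{b+j}(t_l)\le\frac{\delta_1rR}4,$$

for all $l$ and all powers of two $1\le R\le2\Delta$. By Markov's inequality, one of them fails with probability at most $C\epsilon\log_2(2\Delta)/(\delta_1r)$. For large $C_*$, this is at most $1/4$, and also $\epsilon\le\delta_1r/2$. When the conditions hold, (13) gives

$$|X_i(t_l)-X_b(t_l)|\le\delta_1r|i-b|\qquad\text{for all }i,l.$$

The first condition handles $|i-b|>\Delta$, and the others handle $|i-b|\le\Delta$.

Assume (11) as well. The kicks received by one agent during $[\mathsf t-T,\mathsf t)$ come from boxes with disjoint time intervals inside $[\mathsf t-2T,\mathsf t]$. They total at most $2\beta\rho T$. Hence $X_i-X_b$ has an $(m-1)$-th derivative that oscillates by at most $6aT$ on this interval. Also, $aT^m\le\epsilon L$. Taylor's formula and polynomial interpolation at the $m$ times $t_l$ now give

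$$T^l\big|(X_i-X_b)^{(l)}\big|\le C\big(\delta_1r|i-b|+\epsilon L\big),\qquad0\le l<m,$$

throughout the interval.

For $|i-b|\ge L/2$ and small $\delta_1$, it follows that $|\tilde x_i-\tilde x_b|\ge r|i-b|/2\ge rL/4$. Therefore $\phi_i=0$.

For $|i-b|<L/2$, the argument of $\phi$ has $l$-th derivative at most $CT^{-l}$ for $1\le l\le m$. The case $l=m$ uses the absence of kicks and $aT^m\le\epsilon L$. Thus $|\xi_i^{(m)}|\le C\beta\rho\le\rho$ for small $\beta$.

So (19) holds and $P_\ell\ge1/2$. Step 3 then gives (10). The last claim follows as in the proof of Theorem 1(ii), with $\Delta$ in place of $D$. ∎

### C. Indirect Coupling at Many Scales

Lemma 1 bounds the relative $(m-1)$-th derivatives of the proxies, but the proxies may still drift apart. The offset $\psi$ must absorb that drift using only the reserve $\alpha/2$. The construction combines a causal form of Calderón's reproducing formula [14] with McShane's Lipschitz envelope [15].

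Choose a smooth kernel $H$, supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,m-1$. Define

$$\Sigma=\sum_{k=0}^K2^{-k/m}\theta_k,\qquad \theta_*=\max_{0\le k\le K}2^{-k/m}\theta_k,\qquad T_0=\theta_*+C_2\frac{\rho\Sigma}\alpha,$$

where $C_2$ will depend only on $m$. Put $T_k=2^{k/m}T_0$ and $H_k(t)=H(t/T_k)/T_k$. Then $T_k\ge\theta_k$, and so $\omega(2^k)\le T_k^{m-1}\nu(2^k)$.

For $k<K$, let $f^k=(H_k-H_{k+1})*\hat y$, with convolution in time. Taylor's formula and Lemma 1 give

$$|(y-H_k*y)_{ij}|\le CT_k^{m-1}\nu(d_{ij}).$$

Both $\nu$ and $\omega$ obey the upper bound in (2). Therefore

$$|f^k_{ij}|\le\mu_k\max\{d_{ij},2^k\},\qquad \mu_k:=CT_0^{m-1}2^{-k/m}\nu(2^k).\tag{20}$$

Since $m\ge2$, summing two geometric series gives $\sum_{k\ge0}2^{-k/m}\min\{1,2^{k-l}\}\le C2^{-l/m}$. Hence

$$\sum_{k=0}^K\mu_k\le C\rho\,\Sigma\,T_0^{m-1}.\tag{21}$$

At each time, set

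$$\varphi_i^k=\max_j\{f^k_{ij}-\mu_kd_{ij}\}.$$

By (20), $0\le\varphi^k_i\le2^k\mu_k$. Moreover, $f_i^k-\varphi^k_i=\min_j\{f_j^k+\mu_kd_{ij}\}$ changes by at most $\mu_k$ across a link. The offset is

$$\psi=\sum_{k=0}^{K-1}(H_k+H_{k+1})*\varphi^k+H_K*H_K*(\hat y-\hat y_o\mathbf 1).\tag{22}$$

Both $v$ and $\psi$ use only data older than a fixed positive time, so the closed loop is well defined.

*Proof of Theorem 1(i).* The $k$-th summand of (22) has $m$-th derivative at most $C2^k\mu_k/T_k^m=C\mu_k/T_0^m$. By Lemma 1, the last term has $m$-th derivative at most

$$C\Big(\frac{\nu(D)}{T_K}+\frac{\omega(D)}{T_K^m}\Big)\le\frac{C\mu_K}{T_0^m}.$$

By (21), $|\psi_i^{(m)}|\le C\rho\Sigma/T_0\le\alpha/2$ for large $C_2$. The input bound is thus respected.

Because $(H_k+H_{k+1})*(H_k-H_{k+1})=H_k*H_k-H_{k+1}*H_{k+1}$, the filters telescope. Up to a term common to all agents,

$$y-\psi=(y-H_0*H_0*\hat y)+\sum_{k=0}^{K-1}(H_k+H_{k+1})*(f^k-\varphi^k).\tag{23}$$

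Across a link, the first term changes by at most $C(T_0^{m-1}\nu(1)+\omega(1))\le C\mu_0$. The $k$-th summand changes by at most $C\mu_k$. Combining (8) and (21) gives

$$|x_{ij}-\chi x_{ij}(0)|\le C\rho\,\Sigma\Big(\theta_*+\frac{\rho\Sigma}\alpha\Big)^{m-1}.\tag{24}$$

Finally, $\theta_*\le\Sigma$ and $\rho\Sigma^m=\Gamma(D)$. Using the same $\chi$ in all coordinates proves (3) with $C_0=C\sqrt n\,(a/\alpha)^{m-1}$. ∎

**Remark 2.** The growth with $D$ requires the input bound. Without it, take $v=0$ and $\psi=H_0*\hat y$ with $T_0=\theta_0$. Since $|y_i^{(m)}|\le\rho$, the right side of (8) is then at most $C\omega(1)$ on every graph.

**Remark 3.** The lower bounds apply to any class of Euler-Lagrange agents that contains point masses. The controller also covers agents $M_i\ddot q_i+\mathbf g_i(q_i)=\mathbf f_i$ with constant uncertain inertia. Apply $\mathbf f_i=\hat M_iu_i+\hat{\mathbf g}_i$, with constant estimates. This gives (1) whenever the residual $(M_i^{-1}\hat M_i-I)u_i+M_i^{-1}(\hat{\mathbf g}_i-\mathbf g_i)$ is bounded by some $\rho<a$. No sufficiency claim is made for unbounded Coriolis terms.

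### D. Communication Delays

Suppose now that only the links of $\mathcal G$ carry sensors and messages. Each reading has error at most $\kappa$. A reading reaches the agents of its link, and a message crosses a link, after a time-varying delay of at most $\tau$. The agents know $\mathcal G$, share a clock and time-stamp their data. Bandwidth is not limited.

**Theorem 3.** In this setting, for $m\ge2$, a distributed controller achieves Theorem 1(i) with $\Gamma(D)$ replaced by

$$\Gamma_\tau=\kappa\log_2^m(2D)+\rho\tau^mD^{m-1}.$$

For $D\ge D_0$, no controller can keep all links shorter than $c_0\Gamma_\tau$, even from exact consensus. The constants again depend only on $m$, $n$ and $a/\rho$.

*Proof.* Use $\theta_k=(\kappa2^k/\rho)^{1/m}+2^{k+1}\tau$. The estimates leading to (24) need only that $\theta_k$ is nondecreasing and that $\rho\theta_k^m\ge\omega(2^k)$.

Keep $\chi=1$ until time $(D+1)\tau$, when every agent can compute $\hat x(0)$. The agents relay their link readings and their offsets $(1-\chi)\hat x_i(0)+\psi_i$. This provides an estimate of $y_{ij}$ on each link, with error at most $2\kappa$. The estimates along a walk of $\ell$ links reach its first agent within time $\ell\tau$.

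For the inner loop, sum these estimates along shortest paths. The required samples are at least $\theta_k$ old, so they arrive in time, and Lemma 1 holds.

For the offset, put $f^k=(H_k-H_{k+1})*y$. It obeys (20), and its differences across oriented links $e$ have known estimates $\hat f^k_e$ with error at most $\delta=C\kappa$. Replace the envelope by

$$\varphi_i^k=\max_{\text{walks from }i}\ \sum_e\big(\hat f^k_e-\mu_k-\delta\big),$$

including the empty walk. By (20), walks of at least $2^k$ links have nonpositive value, and $0\le\varphi_i^k\le2^k\mu_k$. Only data within $2^k$ hops are therefore needed, and they arrive within time $T_k$. Prepending a link to a walk shows that $f^k-\varphi^k$ changes by at most $\mu_k+2\delta$ across a link.

In the last term of (22), let $\hat y$ be the least-norm vector that matches all link estimates within $2\kappa$. It is available within time $(D+1)\tau\le T_K$ and obeys $|(\hat y-y)_{ij}|\le4\kappa d_{ij}$. The bound on $\psi^{(m)}$ is unchanged.

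Identity (23) now holds with $y$ in place of $\hat y$ and with the extra term $H_K*H_K*(y-\hat y)$. Thus (24) gains at most $C\kappa(K+1)$. Since

$$\Sigma\le(K+1)(\kappa/\rho)^{1/m}+C\tau D^{1-1/m},$$

the upper bound follows.

The first term of $\Gamma_\tau$ is necessary by Theorem 1(ii). The second follows from finite propagation speed, as in [12]. Make all delays equal to $\tau$. Compare two error-free scenarios in which the agents with $h(i)>D/2$ receive disturbance $+\rho$ or $-\rho$, and the others receive none. Agents $0$ and $D$ cannot distinguish them before time $D\tau/2$. At that time, their relative positions in the two scenarios differ by $2\rho(D\tau/2)^m/m!$. In one scenario, some link therefore has length at least $c\rho\tau^mD^{m-1}$. ∎

## V. Examples

The results are worst-case statements with unoptimized constants, so this section evaluates them analytically.

### A. Sensors on Links Only

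For $\omega(s)=\kappa s$, the integral (4) diverges and $\Gamma(D)=\kappa(K+1)^m$. A fixed margin therefore limits the size of the network.

**Corollary 2.** Let $m\ge2$, $\omega(s)=\kappa s$ and $2\le a/\rho\le\epsilon/\kappa$, with undelayed data. Put

$$\Lambda=\Big(\frac a\rho\Big)^{1-1/m}\Big(\frac\epsilon\kappa\Big)^{1/m}.$$

There are positive $c_3,C_3,C_4$, depending only on $m$ and $n$, such that Problem 1 is solvable if $\log_2(2D)\le c_3\Lambda$ and is not solvable if $\log_2(2D)\ge C_3\Lambda$. On paths, both statements also hold under Assumption 2′, provided $r\ge C_4\Lambda\epsilon$.

*Proof.* Here $\Lambda\ge a/\rho$ and $\alpha\ge a/2$. The right side of (24) is at most

$$C\kappa(K+1)\big(1+2(K+1)\rho/a\big)^{m-1}.$$

If $K+1\le c_3\Lambda$ with $c_3\le1$, this is at most $Cc_3\epsilon$. A small $c_3$ gives solvability.

Conversely, (10) with $\Delta=D$ gives $K-1\le C\max\{a/\rho,\Lambda\}=C\Lambda$. Under Assumption 2′, apply Theorem 2 with the least integer $\Delta$ such that $\log_2(2\Delta)\ge C_3\Lambda$. ∎

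For point masses in this regime, the logarithm of the largest admissible diameter is governed by $\sqrt{a\epsilon/(\rho\kappa)}$.

### B. Long-Range Sensors

Suppose a coarse positioning system also supplies every relative position within $\kappa_0\ge\kappa$. Then $\omega(s)=\min\{\kappa s,\kappa_0\}$, and $\Gamma(D)$ has order

$$\kappa\log^m\big(2\min\{D,\kappa_0/\kappa\}\big).$$

Any finite $\kappa_0$ makes the required margin bounded in $D$, and its value enters only through a logarithm.

For $\omega(s)=\kappa s/(b+\ln s)^b$ with $b>0$, condition (4) holds exactly when $b>m$. Thus, for $1<b\le2$, the same sensors give a size-independent margin to kinematic agents but not to point masses.

## VI. Conclusions

For disturbed integrator chains that start from rest and measure relative positions without delay, the margin needed to keep the initial links of a large network has order $\Gamma(D)$. The integral (4) decides whether that margin stays bounded as the network grows. With sensors on links only, each integrator in the agent dynamics costs one factor of $\log D$.

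Two questions remain open here. The first is whether condition (18) can be relaxed. The second is whether a controller that may drop initial links, keeping only the proximity graph connected, can escape the size limit.
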